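\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cU}{c^{\mathtt{U}}}
\newcommand{\cL}{c^{\mathtt{L}}}
\newcommand{\fU}{f^{\mathtt{U}}}
\newcommand{\fL}{f^{\mathtt{L}}}
\newcommand{\hU}{\hat f^{\mathtt{U}}}
\newcommand{\hL}{\hat f^{\mathtt{L}}}

\title{A Short Proof of the $f$-DP Guarantee for DP-SGD\\ with Shuffling and Batch Clipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van Dijk, Nguyen, Nguyen and Nguyen describe the group privacy of generalized DP-SGD by a trade-off function $f$ that mixes Gaussian trade-off functions, and they give explicit lower and upper bounds. We prove their two main theorems without a composition theorem and without a mixture theorem. One fictitious last round uses up whatever sensitivity the algorithm left unused. Given the batches, the log-likelihood ratio of the entire run is then exactly Gaussian, because densities integrate to one, and $f$ is the error curve of its threshold tests. Monotonicity in the group size, both bounds, and the optimality of $f$ follow from the same lemma.
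\end{abstract}

\noindent
{\bf Disclaimer:} The theorems are due to \citep{source}; the contribution here is the proof. We work in their model, in which both data sets have the same size and the upper bound concerns worst-case updates and an adversary who sees the batches. Appendix~\ref{sec:adv} shows where these conventions appear in \citep{source}.

\section{Introduction}

DP-SGD \citep{abadi} clips each gradient in a batch, sums the results, and adds Gaussian noise. The framework of van Dijk et al.\ \citep{source} replaces the single gradient by the output of an arbitrary algorithm $\cA$ on $s$ samples. Round $t$ releases
\begin{equation}\label{eq:round}
\bar U_t=U_t+\cN(0,(2C\sigma)^2\mathbf I),\qquad
U_t=\sum_{j=1}^m\big[\cA(w,\{\xi_i\}_{i\in B_{t,j}})\big]_C,
\end{equation}
where $w$ is the current model, the $B_{t,j}$ are batches of size $s$, and $[x]_C=x/\max\{1,\|x\|/C\}$. Individual clipping is the case $s=1$ and batch clipping is the case $m=1$.

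Suppose that $L_t$ batches of round $t$ meet a given group of $g$ samples, and put $c^2=\sum_tL_t^2$. The main result of \citep{source}, their Theorems 5.5 and 5.6, expresses the privacy of the group through the distribution of $c$. The original proof assigns a trade-off function to every round, composes these functions, and mixes the compositions over the choice of batches. Other work supplies alternative proofs of the composition step and of the mixing step (Section~\ref{sec:rel}). We replace both steps by one computation. Our contributions are as follows.

\medskip\noindent
{\bf One Likelihood Ratio for the Whole Run:} Lemma~\ref{lem:key} finds the distribution of the log-likelihood ratio by expanding a square, and reads off the closed form of $f$. The only outside facts used in this paper are that a finite moment generating function determines a distribution, and the elementary shape of a trade-off function (Section~\ref{sec:back}).

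\medskip\noindent
{\bf One Lemma for All Assertions:} The remaining inequalities come from applying the lemma to a single Gaussian observation. Its equality case also shows that $f$ is attained by mini-batch SGD on a linear loss. So $f$ is the best possible guarantee in this model, which is slightly more than the upper bound of \citep{source} asserts. Table~\ref{tab:compare} compares the two proofs.

\begin{table}[t]
\centering
{\small
\begin{tabular}{|l|l|l|}
\hline
Step & Proof in \citep{source} & Proof here\\
\hline\hline
combining rounds & simulators, composition theorem of \citep{dong} & identity (\ref{eq:tilt})\\
mixing over batches & infimum over error allocations (Lemmas B.1, B.4) & not needed\\
closed form of $f$ & Lagrange multipliers (Lemma B.5) & errors of a threshold test\\
lower and upper bounds & two mixture inequalities (Lemmas B.2, B.3) & Lemma~\ref{lem:key}, one observation\\
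monotonicity in $g$ & informal shift of probability mass & Lemma~\ref{lem:key}, one observation\\
worst-case sensitivity & assumed to be attained & explicit example\\
\hline
\end{tabular}}
\caption{The steps of the original proof and what replaces them.}
\label{tab:compare}
\end{table}

\medskip\noindent
{\bf Outline:} After discussing earlier proofs in Section~\ref{sec:rel}, we fix the model in Section~\ref{sec:alg} and the notation in Section~\ref{sec:back}. The theorems are in Section~\ref{sec:DP}. Appendix~\ref{sec:lemma} proves the lemma, Appendix~\ref{sec:proof} deduces the theorems, and Appendix~\ref{sec:adv} comments on the model.

\section{Related Work}\label{sec:rel}

The shortest earlier route that we know to the $f$-DP guarantee combines two general theorems. The first is adaptive composition for Gaussian DP. Dong, Roth and Su \citep{dong} obtain it from their tensor product calculus for trade-off functions. Smith and Thakurta \citep{smith} prove a fully adaptive version by simulating all rounds from one Gaussian with an online Cholesky factorization. Koskela, Tobaben and Honkela \citep{koskela} prove that version with a supermartingale for the hockey-stick divergence, whose induction step uses the composition rule of \citep{dong}. Regehr et al.\ \citep{regehr} recover it within a general theory of privacy filters.

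The second is a theorem on mixtures. Wang, Cheng and Awan \citep{awan} match the slopes of the component trade-off functions. Wang et al.\ \citep{wang} reveal the mixture index and use a common likelihood ratio threshold; for one Gaussian step with random sensitivity they reach a formula of the same form as $f$. Joint convexity of the hockey-stick divergence does the same job, as in \citep{chua}. The inequality in Lemma~\ref{lem:key} can be deduced from these composition and mixture theorems, so we do not claim its statement as new. Those theorems cover many more mechanisms. Our saving comes from using that the noise in (\ref{eq:round}) is exactly Gaussian.

Several ideas in our proof are borrowed. Conditioning on the batches is from \citep{source}, and the common threshold is as in \citep{wang}. A Gaussian representing the unspent budget appears at each step of the supermartingale in \citep{koskela}; we use it once, at the end. The privacy loss of a Gaussian mechanism is well known to be Gaussian \citep{balle,sommer}, and \citep{kh} treats adaptive steps of exactly constant sensitivity by a rotation argument. Moment generating functions of the privacy loss underlie the accountant of \citep{abadi}. Identity (\ref{eq:tilt}) is the discrete Cameron--Martin--Girsanov formula, and deducing conditional normality from it is a classical device in the theory of mixed normal experiments \citep{lecam}. Our last step is the usual proof of the Neyman--Pearson lemma.

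Better guarantees are available when the batches are hidden from the adversary. See \citep{ganesh,schuchardt} for group privacy and \citep{ertan} for random allocation. That is a different problem from the one treated here.

\section{Algorithmic Framework}\label{sec:alg}

We recall the parts of Algorithm 1 of \citep{source} that matter for privacy.

\medskip\noindent
{\bf Sampling Strategies:} A data set is a list $d=(\xi_1,\ldots,\xi_N)$. There are $E$ epochs and $R=EN/(ms)$ rounds. In epoch $e$, a sampler that does not look at the data outputs, for each round $b$ of the epoch, disjoint index sets $S^e_{b,1},\ldots,S^e_{b,m}$ of size $s$. The batches of round $t=(e,b)$ are $B_{t,j}=\pi^e(S^e_{b,j})$, where $\pi^e$ is an independent uniform permutation. Subsampling draws the rounds independently. Shuffling makes the batches of an epoch partition $\{1,\ldots,N\}$. The proof applies to any sampler.

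\medskip\noindent
{\bf Update Algorithm:} Let $\omega$ consist of the batches and all other randomness except the noise in (\ref{eq:round}). It includes the coins of each call to $\cA$, the timing of interrupts, and the inputs and coins of the server and other clients. It is independent of the noise, and its law does not depend on $d$. As in \citep{source}, the model $w$ can be computed from $\omega$ and the earlier releases. Hence the $j$-th term of $U_t$ has norm at most $C$ and is a measurable function of $\omega$, of $\bar U_1,\ldots,\bar U_{t-1}$, and of the samples in $B_{t,j}$. The privacy guarantee uses nothing else about $\cA$.

\medskip\noindent
{\bf Groups:} Two lists are {\em $g$-neighbors} if they agree outside a set of $g$ positions. These represent the pairs in \citep{source} with $\max\{|d\setminus d'|,|d'\setminus d|\}\le g$ and $N=|d\cap d'|+g$. Since the $\pi^e$ are uniform, we may take the positions to be $1,\ldots,g$.

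\medskip\noindent
{\bf Adversary:} The strong adversary of \citep{source} observes $\cM(d)=(\omega,\bar U_1,\ldots,\bar U_R)$. A guarantee against this adversary also holds against one who sees only the releases.

\section{Background $f$-DP}\label{sec:back}

A test $\phi$ of $P$ against $Q$ is a measurable rejection probability. Its errors are $\alpha_\phi=\Ex_P\phi$ and $\beta_\phi=1-\Ex_Q\phi$. The {\em trade-off function} of the pair is
$$T(P,Q)(\alpha)=\inf\{\beta_\phi:\alpha_\phi\le\alpha\}.$$
A function $[0,1]\to[0,1]$ has this form exactly when it is convex, continuous, non-increasing and at most $1-\alpha$ \citep[Proposition 2.2]{dong}. We say that $\cM$ is {\em $h$-DP for groups of size $g$} if $T(\cM(d),\cM(d'))\ge h$ for every $\cA$ and all $g$-neighbors $d,d'$.

For non-increasing $k:[0,1]\to[0,1]$ let $k^{-1}(\alpha)=\inf\{x\in[0,1]:k(x)\le\alpha\}$, with $\inf\emptyset=1$. Inversion preserves inequalities between functions, and $k$ is {\em symmetric} if $k^{-1}=k$. The double conjugate $k^{**}$ is the largest closed convex function below $k$ on $[0,1]$.

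With $\Phi$ the standard normal distribution function, $G_\mu(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\mu)$ is the Gaussian trade-off function. It decreases in $\alpha$ and in $\mu$, and $G_\mu(G_\mu(\alpha))=\alpha$.

\section{DP Analysis}\label{sec:DP}

Measured in units of the noise, replacing $d$ by $d'$ moves the mean of round $t$ by a vector $\Delta_t$ of length at most $L_t/\sigma$. The obstacle is that $\Delta_t$ depends on the earlier releases, so that $\sum_t\|\Delta_t\|^2$ is random even when $\omega$ is fixed. Bounding this sum by $c^2/\sigma^2$ only bounds the moment generating function of the privacy loss, and that is too weak to give $f$. We therefore show the adversary one more Gaussian, whose shift brings the sum up to exactly $c^2/\sigma^2$. The bound becomes an identity, and the identity determines the distribution.

The definitions and theorems below carry the same numbers as in \citep{source}.

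\begin{definition}\label{def:q}
Let $L_t=\#\{j:B_{t,j}\cap\{1,\ldots,g\}\ne\emptyset\}$ and $c=c(\omega)=(\sum_{t=1}^RL_t^2)^{1/2}$. We write $q_E$ for the distribution of $c$. It has finite support.
\end{definition}

\begin{definition}\label{def:f}
Put $f(0)=1$ and $f(1)=0$. For $0<\alpha<1$ choose $\Lambda\in\mathbb R$ to satisfy the first of the equations
\begin{equation}\label{eq:f}
1-\alpha=\sum_cq_E(c)\,\Phi\Big(\frac{\Lambda\sigma}{c}+\frac{c}{2\sigma}\Big),\qquad
f(\alpha)=\sum_cq_E(c)\,\Phi\Big(\frac{\Lambda\sigma}{c}-\frac{c}{2\sigma}\Big),
\end{equation}
and define $f(\alpha)$ by the second. For $c=0$ both values of $\Phi$ are read as $0$, $\gamma$ or $1$ according as $\Lambda<0$, $\Lambda=0$ or $\Lambda>0$, where $\gamma\in[0,1]$ is chosen along with $\Lambda$.
\end{definition}

The case $c=0$ is left implicit in \citep{source}, but it occurs under subsampling. A solution $(\Lambda,\gamma)$ always exists. Indeed, the first sum rises from $0$ to $1$ with $\Lambda$ and is continuous apart from a possible jump at $0$, which $\gamma$ fills. The proof of Lemma~\ref{lem:key} shows that all solutions give the same $f(\alpha)$.

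\begin{definition}\label{def:U}
For $\cU\ge0$ and $\Pr[c<\cU]\le u\le1$, let
$$\hU(\alpha)=u+(1-u)G_{\cU/\sigma}(\alpha),\qquad \fU=\min\{\hU,(\hU)^{-1}\}^{**}.$$
\end{definition}

\begin{definition}\label{def:L}
For $\cL\ge0$ and $\Pr[c>\cL]\le l\le1$, let
$$\hL(\alpha)=G_{\cL/\sigma}(\min\{1,\alpha+l\}),\qquad \fL=\max\{\hL,(\hL)^{-1}\}.$$
\end{definition}

\begin{theorem}\label{thm:upper}
If $\cM$ is $h$-DP for groups of size $g$, then
$$h\le f\le\fU\le\hU.$$
Moreover, $\fU$ is a symmetric trade-off function.
\end{theorem}

\begin{theorem}\label{thm:lower}
$\cM$ is $f$-DP for groups of size $g$, and
$$f\ge\fL\ge\hL.$$
Each of $f$ and $\fL$ is a symmetric trade-off function. With the other parameters fixed, $f$ is pointwise non-increasing in $g$.
\end{theorem}

For batch clipping with shuffling, $L_t\le1$ and at most $g$ rounds per epoch meet the group. Thus $c^2\le gE$. Theorem~\ref{thm:lower} with $\cL=\sqrt{gE}$ and $l=0$ then gives $G_{\sqrt{gE}/\sigma}$-DP, the guarantee highlighted in the abstract of \citep{source}.

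\section{Conclusion}

After one extra round, the likelihood ratio of generalized DP-SGD has the same distribution as that of a single Gaussian observation with the known random shift $c/\sigma$. Both main theorems of \citep{source} reduce to elementary statements about that observation.

\begin{thebibliography}{99}

\bibitem{abadi} M.~Abadi, A.~Chu, I.~Goodfellow, H.~B. McMahan, I.~Mironov, K.~Talwar, and L.~Zhang. Deep learning with differential privacy. In {\em ACM CCS}, 2016.

\bibitem{balle} B.~Balle and Y.-X. Wang. Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising. In {\em ICML}, 2018.

\bibitem{chua} L.~Chua, B.~Ghazi, P.~Kamath, R.~Kumar, P.~Manurangsi, A.~Sinha, and C.~Zhang. How private are DP-SGD implementations? arXiv:2403.17673, 2024.

\bibitem{dong} J.~Dong, A.~Roth, and W.~J. Su. Gaussian differential privacy. {\em J. R. Stat. Soc. B}, 84(1), 2022. Numbering as in arXiv:1905.02383.

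\bibitem{ganesh} A.~Ganesh. Tight group-level DP guarantees for DP-SGD with sampling via mixture of Gaussians mechanisms. arXiv:2401.10294, 2024.

\bibitem{kh} A.~Koskela and A.~Honkela. Computing differential privacy guarantees for heterogeneous compositions using FFT. arXiv:2102.12412, 2021.

\bibitem{koskela} A.~Koskela, M.~Tobaben, and A.~Honkela. Individual privacy accounting with Gaussian differential privacy. arXiv:2209.15596, 2022.

\bibitem{lecam} L.~Le~Cam and G.~L. Yang. {\em Asymptotics in Statistics: Some Basic Concepts}. Springer, second edition, 2000.

\bibitem{regehr} M.~Regehr, B.~Hu, E.~Leeman, P.~Manurangsi, P.~Tholoniat, and M.~L\'ecuyer. Privacy filters are captured by residues: A characterization of free natural filters and the cost of adaptivity. arXiv:2602.15815, 2026.

\bibitem{schuchardt} J.~Schuchardt, M.~Stoian, A.~Kosmala, and S.~G\"unnemann. Unified mechanism-specific amplification by subsampling and group privacy amplification. arXiv:2403.04867, 2024.

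\bibitem{smith} A.~Smith and A.~Thakurta. Fully adaptive composition for Gaussian differential privacy. arXiv:2210.17520, 2022.

\bibitem{sommer} D.~M. Sommer, S.~Meiser, and E.~Mohammadi. Privacy loss classes: The central limit theorem in differential privacy. {\em Proc. Privacy Enhancing Technologies}, 2019.

\bibitem{ertan} M.~van Dijk and M.~B. Ertan. Trade-off functions for DP-SGD with subsampling based on random allocation: Tight upper and lower bounds. arXiv:2605.06259, 2026.

\bibitem{source} M.~van Dijk, P.~H. Nguyen, T.~N. Nguyen, and L.~M. Nguyen. Generalizing DP-SGD with shuffling and batch clipping. arXiv:2212.05796, 2022.

\bibitem{wang} C.~Wang, B.~Su, J.~Ye, R.~Shokri, and W.~J. Su. Unified enhancement of privacy bounds for mixture mechanisms via $f$-differential privacy. In {\em NeurIPS}, 2023. arXiv:2310.19973.

\bibitem{awan} Z.~Wang, G.~Cheng, and J.~Awan. Differentially private bootstrap: New privacy analysis and inference strategies. arXiv:2210.06140, 2022.

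\end{thebibliography}

\appendix

\section{A Helpful Lemma}\label{sec:lemma}

In this appendix $\omega$ is any random variable and $c=c(\omega)\ge0$ takes finitely many values. We put $\mu=c/\sigma$ and define $f$ by (\ref{eq:f}), with the distribution of $c$ in place of $q_E$. For constant $c$, eliminating $\Lambda$ gives $f=G_\mu$.

\begin{lemma}\label{lem:key}
Let $P$ and $Q$ be laws of $(\omega,y_1,\ldots,y_R)$ with the same marginal for $\omega$. Suppose that, given $(\omega,y_1,\ldots,y_{t-1})$,
$$y_t\sim\cN(v_t,\mathbf I)\ \text{ under }P,\qquad y_t\sim\cN(v_t+\Delta_t,\mathbf I)\ \text{ under }Q,$$
where $v_t$ and $\Delta_t$ are measurable functions of $(\omega,y_1,\ldots,y_{t-1})$. If $\sum_t\|\Delta_t\|^2\le\mu^2$ always, then $T(P,Q)\ge f$. If $\sum_t\|\Delta_t\|^2=\mu^2$ always, then $T(P,Q)=f$.
\end{lemma}

\subsection{Proof of Lemma \ref{lem:key}}

\noindent
{\bf The extra round:} Append a scalar $y_{R+1}$ with $v_{R+1}=0$ and $\Delta_{R+1}=(\mu^2-\sum_{t\le R}\|\Delta_t\|^2)^{1/2}$. A test may ignore $y_{R+1}$, so this cannot increase $T(P,Q)$. It therefore suffices to prove the equality case.

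\medskip\noindent
{\bf The likelihood ratio:} Fix $\omega$, and let $\varphi$ denote the standard Gaussian density in the appropriate dimension. For every real $\theta$, the function $p_\theta(y)=\prod_t\varphi(y_t-v_t-\theta\Delta_t)$ is a probability density, as one sees by integrating out the $y_t$ from last to first. The densities of $P$ and $Q$ given $\omega$ are $p_0$ and $p_1$. Expanding the squares gives
\begin{equation}\label{eq:tilt}
p_\theta=p_0\cdot e^{\theta X-\theta^2\mu^2/2},\qquad\text{where }X=\sum_t\langle\Delta_t,y_t-v_t\rangle.
\end{equation}
Since $p_\theta$ and $p_{\theta+1}$ integrate to one,
$$\Ex_P[e^{\theta X}\mid\omega]=e^{\theta^2\mu^2/2},\qquad
\Ex_Q[e^{\theta X}\mid\omega]=e^{-\mu^2/2}\,\Ex_P[e^{(\theta+1)X}\mid\omega]=e^{\theta\mu^2+\theta^2\mu^2/2}.$$
These are the moment generating functions of $\cN(0,\mu^2)$ and $\cN(\mu^2,\mu^2)$. The marginals of $\omega$ agree, so $Z=X-\mu^2/2$ equals $\ln(dQ/dP)$. Given $\omega$,
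\begin{equation}\label{eq:Z}
Z\sim\cN(-\mu^2/2,\mu^2)\ \text{ under }P,\qquad Z\sim\cN(\mu^2/2,\mu^2)\ \text{ under }Q.
\end{equation}

\medskip\noindent
{\bf The threshold test:} Let $0<\alpha<1$ and take $(\Lambda,\gamma)$ from Definition~\ref{def:f}. Let $\phi^*$ reject with probability $0$, $1-\gamma$ or $1$ according as $Z<\Lambda$, $Z=\Lambda$ or $Z>\Lambda$. By (\ref{eq:Z}), its acceptance probabilities under $P$ and $Q$ are the two sums in (\ref{eq:f}). So its errors are $\alpha$ and $f(\alpha)$. For any test $\phi$ we have $(\phi^*-\phi)(e^Z-e^\Lambda)\ge0$ pointwise, and taking $\Ex_P$ gives
$$\beta_\phi-f(\alpha)\ge e^\Lambda(\alpha-\alpha_\phi).$$
Hence $T(P,Q)(\alpha)=f(\alpha)$. Finally, $T(P,Q)(1)=0$, and $T(P,Q)(0)=1$ because $Q$ has a density with respect to $P$. \qed

\section{Proof DP Analysis}\label{sec:proof}

\subsection{$f$-DP Guarantee}

Let $P$ and $Q$ be the laws of $\cM(d)$ and $\cM(d')$, rescaled by $y_t=\bar U_t/(2C\sigma)$. Let $U_t$ and $U_t'$ be the sums (\ref{eq:round}) for $d$ and $d'$, evaluated at the same $\omega$ and the same earlier releases. Batches that miss $\{1,\ldots,g\}$ contribute equal terms. Each of the other $L_t$ terms changes by at most $2C$. Thus $v_t=U_t/(2C\sigma)$ and $\Delta_t=(U_t'-U_t)/(2C\sigma)$ satisfy
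$$\sum_t\|\Delta_t\|^2\le\sum_tL_t^2/\sigma^2=c^2/\sigma^2,$$
and Lemma~\ref{lem:key} gives $T(\cM(d),\cM(d'))\ge f$.

\subsection{Tightness}\label{sec:tight}

Take a scalar model with loss $w\xi$, and let $\cA$ return the mini-batch gradient $\frac1s\sum_{i\in B_{t,j}}\xi_i$. Let $d$ consist of distinct numbers in $[-2C,-C]$. Obtain $d'$ by replacing the first $g$ of them by distinct numbers that are at least $3sC$. A batch is clipped to $C$ if it contains a replaced sample, and to $-C$ otherwise. So $\Delta_t=L_t/\sigma$ always, and the equality case gives $T(\cM(d),\cM(d'))=f$. Every valid guarantee $h$ therefore satisfies $h\le f$.

\subsection{Symmetry and Monotonicity}

Let $P^\circ$ and $Q^\circ$ be the laws of $(\omega,y)$ where, given $\omega$, the scalar $y$ is $\cN(0,1)$ and $\cN(c/\sigma,1)$ respectively. By the equality case,
\begin{equation}\label{eq:one}
f=T(P^\circ,Q^\circ).
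\end{equation}
In particular $f$ is a trade-off function. Replacing $(\Lambda,\gamma)$ by $(-\Lambda,1-\gamma)$ in (\ref{eq:f}) exchanges $\alpha$ and $f(\alpha)$. So $f(f(\alpha))=\alpha$, and $f$ is symmetric.

Now write $c_g$ and $f_g$ to show the group size. A batch that meets $\{1,\ldots,g\}$ also meets $\{1,\ldots,g+1\}$, so $c_g\le c_{g+1}$ for every $\omega$. The lemma therefore applies to the pair in (\ref{eq:one}) with $\mu=c_{g+1}/\sigma$ as well, and gives $f_g\ge f_{g+1}$.

\subsection{Lower and Upper Bounds}

\noindent
{\bf Lower bound:} Let $G=G_{\cL/\sigma}$, and define $Q'$ like $Q^\circ$ but with shift $\min\{c,\cL\}/\sigma$. The lemma with constant $\mu=\cL/\sigma$ gives $T(P^\circ,Q')\ge G$. The laws $Q'$ and $Q^\circ$ agree outside the event $c>\cL$, which has probability at most $l$. So the two values of $\beta_\phi$ differ by at most $l$ for every test, and (\ref{eq:one}) gives $f\ge\max\{0,G-l\}$. For $a,b\in[0,1]$,
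$$G(a)-l\le b\iff G(\min\{1,b+l\})\le a,$$
so $\max\{0,G-l\}$ and $\hL$ are inverses of each other. Since $f$ is symmetric, it lies above both. That is, $f\ge\fL\ge\hL$.

\medskip\noindent
{\bf Upper bound:} In (\ref{eq:one}), the test that rejects when $y>\Phi^{-1}(1-\alpha)$ has $\alpha_\phi=\alpha$. Hence
$$f(\alpha)\le\beta_\phi=\sum_cq_E(c)\,G_{c/\sigma}(\alpha)\le u+(1-u)G_{\cU/\sigma}(\alpha)=\hU(\alpha),$$
where we bounded $G_{c/\sigma}$ by $1$ for $c<\cU$ and by $G_{\cU/\sigma}$ otherwise. Since $f$ is symmetric, also $f\le(\hU)^{-1}$. Since $f$ is convex and continuous, $f\le\fU\le\hU$.

\medskip\noindent
{\bf Shape of the bounds:} Take epigraphs inside $[0,1]^2$, and let $K'$ be the mirror image of a set $K$ in the diagonal. The epigraph of $\fL$ is $K\cap K'$, with $K$ the epigraph of the convex function $\max\{0,G-l\}$. The epigraph of $\fU$ is the convex hull of $K\cup K'$, with $K$ the epigraph of $\hU$. Both sets are compact, convex and mirror symmetric, and they contain $(0,1)$, $(1,0)$ and $(1,1)$. The lower boundary of such a set is a symmetric trade-off function.

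This completes the proof of Theorems~\ref{thm:upper} and~\ref{thm:lower}. \qed

\subsection{Explicit Formulas for the Bounds}

Definitions 5.3 and 5.4 of \citep{source} also list piecewise formulas for $\fU$ and $\fL$. The proof above does not need them. We verify them so that the theorems are covered in either form.

\medskip\noindent
{\bf Lower bound:} Extend $G=G_{\cL/\sigma}$ by $0$ to the right of $1$; it remains convex. Let $\beta$ solve $G(\beta)=\beta+l$, so that $G(\beta+l)=\beta$. The difference $G(\alpha)-G(\alpha+l)$ is non-increasing and equals $l$ at $\alpha=\beta$. Hence $\fL(\alpha)=G(\alpha)-l$ on $[0,\beta]$, and $\fL=\hL$ on $[\beta,1]$.

\medskip\noindent
{\bf Upper bound:} The formula presupposes $\mu=\cU/\sigma>0$ and $u<1$. Put $G=G_\mu$, $\tau=-\ln(1-u)/\mu$, and
$$\beta_0=\Phi(-\tau-\mu/2)\ \le\ \beta_1=u+(1-u)\Phi(\tau-\mu/2).$$
The claim is that $\fU$ equals
$$F(\alpha)=\begin{cases}\hU(\alpha),&\alpha\in[0,\beta_0],\\ \beta_0+\beta_1-\alpha,&\alpha\in[\beta_0,\beta_1],\\ G\big(\frac{\alpha-u}{1-u}\big)=(\hU)^{-1}(\alpha),&\alpha\in[\beta_1,1].\end{cases}$$
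From $G'(x)=-e^{\mu\Phi^{-1}(1-x)-\mu^2/2}$ we see that $\hU$ has value $\beta_1$ and slope $-1$ at $\beta_0$. The third piece mirrors the first, so $F$ is convex and symmetric. A convex function below $\hU$ and $(\hU)^{-1}$ lies below the outer pieces, and hence below the chord between them. By symmetry it remains only to show $F\le\hU$.

The middle piece is a tangent of the convex function $\hU$. For $\alpha\ge\beta_1$ put $a=(\alpha-u)/(1-u)$. Then $\alpha\ge a\ge\Phi(-\mu/2)$, and $\Phi(-\mu/2)$ is the fixed point of $G$, where $G'=-1$. So $G(\alpha)\le a$ and $G'\ge-1$ on $[a,\alpha]$. Therefore
$$G(a)-G(\alpha)\le\alpha-a=u(1-a)\le u(1-G(\alpha)),$$
which is $F(\alpha)\le\hU(\alpha)$.

\section{Strong Adversarial Model}\label{sec:adv}

Three conventions are adopted in the appendices of \citep{source} without being repeated in its theorem statements. We use the same three.

\medskip\noindent
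{\bf Equal sizes:} Appendices C.1 and G of \citep{source} set aside any leakage through the size of the data set and take $|d|=|d'|$. Here $N$ is a public parameter. A data set with fewer than $N$ samples is covered exactly if it is filled up with dummy records.

\medskip\noindent
{\bf Visible batches:} Appendices C.2, C.3 and G of \citep{source} give the adversary the batches and the coins of $\cA$. Theorem~\ref{thm:lower} remains true when these are hidden. Theorem~\ref{thm:upper}, here as there, concerns the adversary who sees them.

\medskip\noindent
{\bf Worst-case updates:} Appendix C.4 of \citep{source} assumes that $\|U_t-U_t'\|=2CL_t$ is attained. Theorem~\ref{thm:lower} does not need this. An upper bound needs some such condition, because $\cA\equiv0$ leaks nothing. For any fixed $\cA$ and any pair of $g$-neighbors that attain this value in every round, the equality case of Lemma~\ref{lem:key} gives $T(\cM(d),\cM(d'))=f$. So Theorem~\ref{thm:upper} also holds for that $\cA$ alone. Appendix~\ref{sec:tight} exhibits such an instance for every sampler and all $N$, $m$, $s$, $E$ and $g$.

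\end{document}
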